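# The Largest Ratio of the First Two Eigenvalues for Planar Inhomogeneous Membranes and for the Low-Contrast Transmission Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the optimization problem

$$\max\ \frac{\lambda_2(\Omega,a,\rho)}{\lambda_1(\Omega,a,\rho)},\tag{1}$$

where $\lambda_1<\lambda_2$ are the two lowest eigenvalues of

$$-\operatorname{div}(a\nabla u)=\lambda\rho u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .\tag{2}$$

Here $\Omega$ ranges over all bounded connected open subsets of $\mathbb R^2$, and the scalar coefficients are merely measurable. In the *membrane problem* we require $a=1$ and $1\le\rho\le m$, and we denote the supremum by $M(m)$. In the *transmission problem* we require $\rho=1$ and $1\le a\le d$.

Kiniger and Ring [12] maximize the gap $\lambda_2-\lambda_1$ for the transmission problem in order to separate the two lowest tones. They fix the outer domain, admit star-shaped inclusions, add an $H^2$-penalty, and study existence and regularity of an optimal inclusion. This leaves open how far two materials can separate the tones, and which design does so. We ask these questions without penalty and without geometric restrictions. Since the domain is free, the gap is measured in units of $\lambda_1$, which leads to (1).

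For $d=m=1$, Payne, Pólya and Weinberger [18] conjectured that the disc solves (1). Ashbaugh and Benguria [1] proved this. For variable coefficients their method gives

$$\frac{\lambda_2}{\lambda_1}\le 1+d\,m\left(\frac{j_{1,1}^2}{j_{0,1}^2}-1\right),\tag{3}$$

cf. [1], Section 4. The homogeneous theory has recently advanced a great deal, cf. [9, 13, 19]. For inhomogeneous media, (3) is the best general bound that we know of in the literature. Mao, Sun and Zeng [15] compare radial densities on different domains, under additional hypotheses on the centre and on the comparison profile. The extremal ratios for strings with bounded density go back to Keller [11] and to Mahar and Willner [14]. For two-density drums the gap has been optimized numerically in [17].

Conductivities present a further difficulty: optimal two-phase designs often fail to exist, because fine mixtures do better, cf. [4, 5, 16].

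We prove three results.

First, for **every** $m>1$ the membrane problem has a solution. Every solution is a disc with a radial density, up to a set of capacity zero, and its second eigenvalue is multiple (Theorem 2.10). For $m\le 100/49$ the solution is unique up to translation and dilation, and it consists of a heavy disc inside a concentric light annulus (Theorem 2.11).

Second, the linear growth in (3) is far from the truth for membranes (Theorem 2.12):
$$M(m)=2\log m+O(\log\log m)\qquad\text{as } m\to\infty .$$

Third, there is $d_0>1$ such that for $1<d\le d_0$ the transmission problem has a unique solution, again up to translation, dilation and sets of capacity zero. It is a disc of conductivity $d$ inside a concentric annulus of conductivity $1$, and a stability estimate holds (Theorem 3.6). We do not compute $d_0$, and we do not solve the transmission problem for larger $d$.

No rearrangements are used. For membranes we average the square of the ground state over circles, a device going back to Carleman [3] and applied to the homogeneous problem by Li, Tang and Zhang [13]. The averaging creates a potential, and the main task is to prove that an optimal radial configuration has neither a potential nor a hole. For the transmission problem we start from an energy identity of Song and Zhang [19] and add a corrector, as in homogenization, which adapts the trial functions to an arbitrary mixture. In both cases the centre is chosen by a variant of Weinberger's argument [20].

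Section 2 treats the membrane problem and Section 3 the transmission problem. The two sections are independent.

We write $(r,\theta)$ for polar coordinates and $B_R$ for the disc of radius $R$ about the origin. Radial functions are identified with functions of $r$, and a prime denotes $d/dr$. Functions in $H^1_0$ are extended by zero. The $k$-th positive zero of the Bessel function $J_n$ is $j_{n,k}$, so that $j_{0,1}^2=5.78\ldots$, $j_{1,1}^2=14.68\ldots$ and $j_{0,2}^2=30.47\ldots$.

## 2 The membrane problem

### 2.1 Problem formulation

Let $a=1$ and $m>1$. After a dilation we may assume $\lambda_1=1$. Let $u>0$ be the ground state, which is bounded. Using $u(F-c)$ as a trial function gives

$$\int u^2|\nabla F|^2\,dx\ \ge\ (\lambda_2-1)\min_{c\in\mathbb R}\int\rho u^2(F-c)^2\,dx\tag{4}$$

for every Lipschitz function $F$.

For a disc with a radial density, let $\lambda^{(0)}$ be the second radial eigenvalue. Let $\lambda^{(1)}$ be the lowest eigenvalue with eigenfunctions $w(r)\cos\theta$ and $w(r)\sin\theta$. Then $\lambda_2=\min\{\lambda^{(0)},\lambda^{(1)}\}$. Put $m_1=100/49$.

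**Lemma 2.1.** *(i) If $m\le m_1$, then $\lambda^{(1)}<\lambda^{(0)}$ for every radial density $1\le\rho\le m$ on a disc.*

*(ii) The unit disc with $\rho=m_1$ for $r<0.35$ and $\rho=1$ for $r>0.35$ satisfies $\lambda_2/\lambda_1>3.05$.*

*Proof.* On $B_R$ we have $R^2\lambda^{(1)}\le j_{1,1}^2<j_{0,2}^2/m_1\le R^2\lambda^{(0)}$, which is (i).

For (ii) let $(n,k)=(0,2.02)$ or $(n,k)=(1,3.53)$, and put
$$\phi=J_n(10kr/7),\qquad \psi=J_n(kr)Y_n(k)-Y_n(kr)J_n(k).$$
As $k<j_{n,1}$, we have $\phi>0$ on $(0,0.35]$ and $\psi>0$ on $[0.35,1)$. At $r=0.35$ the tabulated values of the Bessel functions give

| $(n,k)$ | $r\phi'/\phi$ | $r\psi'/\psi$ |
|---|---|---|
| $(0,\,2.02)$ | $-0.588\ldots$ | $-0.581\ldots$ |
| $(1,\,3.53)$ | $0.095\ldots$ | $0.038\ldots$ |

Glue $\phi$ continuously to a multiple of $\psi$. The result is a positive subsolution in the first case and a positive supersolution in the second. Hence $\lambda_1\le2.02^2$ and $\lambda^{(1)}\ge3.53^2$, and (ii) follows from (i). $\square$

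### 2.2 Transformation of the problem

**Definition 2.2.** For $L\ge j_{0,1}$, let $\mathcal K_L$ be the set of pairs $(\rho,v)$ of radial functions such that $1\le\rho\le m$, $0\le v\in H^1_0(B_L)$, $v\not\equiv0$ and
$$-\Delta v\le\rho v\quad\text{in }\mathcal D'(\mathbb R^2).$$
For such a pair, $\gamma_0$ and $\gamma_1$ are the largest constants for which

$$\int v^2F'^2\,r\,dr\ \ge\ \gamma_0\min_c\int\rho v^2(F-c)^2\,r\,dr,\tag{5}$$

$$\int v^2\Big(F'^2+\frac{F^2}{r^2}\Big)r\,dr\ \ge\ \gamma_1\int\rho v^2F^2\,r\,dr\tag{6}$$

hold for all Lipschitz $F$, with $F(0)=0$ in (6). The pair is called *regular* if $v$ is the ground state of some $(B_R,\rho)$, with eigenvalue $1$.

As a subsolution, $v$ is bounded. The function $rv'+\int_0^r\rho v\,t\,dt$ is nonnegative and nondecreasing, so $v$ is locally Lipschitz on $(0,\infty)$. A regular pair has $R\le j_{0,1}$ and $\gamma_j=\lambda^{(j)}-1$, cf. Lemma 2.6.

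Let $(\Omega,\rho)$ be a membrane with $\lambda_1=1$. Fix a centre $z$, let $\langle\cdot\rangle$ denote the mean over the circle $|x-z|=r$, and define
$$v^2=\langle u^2\rangle,\qquad \bar\rho\,v^2=\langle\rho u^2\rangle,$$
with $\bar\rho=1$ where $v=0$.

**Lemma 2.3.** *The pair $(\bar\rho,v)$ belongs to $\mathcal K_L$ for large $L$, and on $\{v>0\}$*

$$v\,(\Delta v+\bar\rho v)=\langle|\nabla u|^2\rangle-v'^2\ \ge\ r^{-2}\langle u_\theta^2\rangle .\tag{7}$$

*Proof.* We follow [13], Section 4. The Cauchy–Schwarz inequality gives $v'^2\le\langle u_r^2\rangle$. Let $v_\eta=(v^2+\eta)^{1/2}$ and let $\phi\ge0$ be a smooth radial test function on $\mathbb R^2$. Testing (2) with $u\phi/v_\eta$ yields
$$\int v_\eta'\phi'\,r\,dr+\int\big(\langle|\nabla u|^2\rangle-v_\eta'^2\big)\frac{\phi}{v_\eta}\,r\,dr=\int\bar\rho\,\frac{v^2}{v_\eta}\,\phi\,r\,dr .$$
The second integrand is nonnegative. Both claims follow as $\eta\to0$. $\square$

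**Lemma 2.4.** *The centre can be chosen so that $(\bar\rho,v)$ satisfies $\min\{\gamma_0,\gamma_1\}\ge\lambda_2-1$.*

*Proof.* By (4), $\gamma_0\ge\lambda_2-1$ for every centre. Suppose that $\gamma_1<\lambda_2-1$ for every centre. Then for each $z$ there is a Lipschitz $F$ with $F(0)=0$ and

$$\int u^2\Big(F'^2+\frac{F^2}{r^2}\Big)dx<(\lambda_2-1)\int\rho u^2F^2\,dx,\qquad r=|x-z|.\tag{8}$$

The same $F$ works in a neighbourhood of $z$. Cover a closed disc $D\supset\overline\Omega$ by finitely many such neighbourhoods, with functions $F_i$ and a subordinate partition of unity $\chi_i$. Put
$$F_z=\Big(\sum_i\chi_i(z)F_i^2\Big)^{1/2}.$$
Since $F_z'^2\le\sum\chi_i(z)F_i'^2$, the function $F_z$ satisfies (8) for every $z\in D$.

The vector field
$$z\mapsto\int\rho u^2\,F_z(|x-z|)\frac{x-z}{|x-z|}\,dx$$
is continuous and does not point outward on $\partial D$. By Brouwer's theorem it has a zero. At this zero, apply (4) to both components of $F_z(r)(x-z)/r$ and add. The result contradicts (8). $\square$

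We are led to the transformed problems

$$\gamma=\max_{\mathcal K_L}\ \min_{j\in S}\gamma_j,\qquad S=\{0,1\}\ \text{ or }\ S=\{1\}.\tag{9}$$

The choice $S=\{1\}$ is an auxiliary problem. We write $\Lambda=1+\gamma$. The homogeneous disc shows that $\gamma>0$.

### 2.3 Existence of a solution

Normalize $\int v^2dx=1$. Testing the differential inequality with $v$, using $\int v^2dx=-\int v\,x\cdot\nabla v\,dx$, and taking $F=r$ in (6), we obtain

$$\int|\nabla v|^2dx\le\int\rho v^2dx,\qquad \int r^2v^2dx\ge\Big(\int\rho v^2dx\Big)^{-1},\qquad \gamma_1\int\rho r^2v^2dx\le2 .\tag{10}$$

**Lemma 2.5.** *Problem (9) has a solution. Let $(\rho,v)$ be any solution and $I$ a component of $\{r>0: v(r)>0\}$. If $S=\{0,1\}$, then $I$ is the only component. If $S=\{1\}$, then $(\rho,v1_I)$ is also a solution.*

*Proof.* By (10), $\gamma_1\le2m$ and a normalized maximizing sequence is bounded in $H^1_0(B_L)$. Along a subsequence, $v_k\to v$ in $L^2$ and $\rho_k\to\rho$ weakly-$*$. The conditions defining $\mathcal K_L$ pass to the limit, and so do (5) and (6) for fixed $F$. This proves existence.

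There are Lipschitz functions $0\le\chi_k\le1$ with compact support in $I$ such that

$$\chi_k\to1\ \text{ on } I,\qquad \int v^2\chi_k'^2\,r\,dr\to0 .\tag{11}$$

At a positive endpoint we use a linear cut-off, since $v$ is Lipschitz and vanishes there. At the endpoint $0$ we use a logarithmic one.

If there is a second component, $F=\chi_k$ in (5) gives $\gamma_0=0$, which is impossible for $S=\{0,1\}$. In any case $(\rho,v1_I)\in\mathcal K_L$, and inserting $\chi_kF$ into (6) shows that passing to this pair does not decrease $\gamma_1$. $\square$

Until the end of Subsection 2.6, $(\rho,v)$ is a solution of (9) with a single component $I=(r_-,R)$.

### 2.4 The eigenfunctions of the transformed problem

As in the relaxation of Dirichlet problems, cf. [2], we regard the defect in the equation as a potential. Define a Radon measure $W\ge0$ on $I$ by
$$d(rv')=v\,dW-\rho v\,r\,dr .$$
The pair is regular if and only if $W=0$ and $r_-=0$. For $j\in\{0,1\}$ let
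$$q_j(\phi)=\int_I\Big(\phi'^2+j\frac{\phi^2}{r^2}\Big)r\,dr+\int_I\phi^2\,dW,$$
and let $\mathcal H_j$ be the completion of the compactly supported Lipschitz functions on $I$ with respect to $q_j$. This space embeds into $H^1_0(B_R)$, so $q_j$ has discrete spectrum in $L^2(I,\rho r\,dr)$.

**Lemma 2.6.** *The lowest eigenvalue of $q_0$ is $1$, with eigenfunction $v$. The second eigenvalue of $q_0$ is $1+\gamma_0$, and the lowest eigenvalue of $q_1$ is $1+\gamma_1$. All three are simple. The last two have eigenfunctions $v\zeta$ and $vg$ with $\zeta'<0$, $g>0$ and*

$$rv^2\zeta'=\gamma_0\int_r^R\rho v^2\zeta\,t\,dt=-\gamma_0\int_{r_-}^r\rho v^2\zeta\,t\,dt,\qquad rv^2g'=\int_r^R\Big(\gamma_1\rho-\frac1{t^2}\Big)v^2g\,t\,dt .\tag{12}$$

*Proof.* For Lipschitz $F$ with compact support in $I$, integration by parts gives
$$q_j(vF)=\int\rho v^2F^2\,r\,dr+\int v^2\Big(F'^2+j\frac{F^2}{r^2}\Big)r\,dr .$$
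These products $vF$ are dense in $\mathcal H_j$. By (11), $vF\in\mathcal H_j$ for every $F$ admitted in (5) or (6), respectively, and the identity persists. This identifies the eigenvalues. Testing the eigenvalue equations with such $vF$ gives (12).

The lowest eigenvalue of each form is simple with a positive eigenfunction, because $I$ is connected. By Courant's nodal argument, every second eigenfunction $v\zeta$ of $q_0$ changes sign exactly once. So (12) shows that $\zeta'$ has no zero. This also proves simplicity, since in a two-dimensional eigenspace we could prescribe a zero of $\zeta'$. $\square$

### 2.5 Optimality conditions

**Lemma 2.7.** *There is a map $G=(g,\zeta)\colon I\to\mathbb R^2$ with the following properties. Each component either vanishes identically or is an eigenfunction as in Lemma 2.6 with $j\in S$ and $\gamma_j=\gamma$. Moreover:*

1. *$|G|\le1$ on $I$, and $W$ is concentrated on $\{|G|=1\}$.*
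2. *$\rho=m$ a.e. on $\{\Lambda|G|^2<1\}$ and $\rho=1$ a.e. on $\{\Lambda|G|^2>1\}$.*
3. *If $W=0$ and $r_->0$, then $G$ extends continuously to $r_-$, with $|G|=1$ and $vG'\to0$ there.*

*Proof.* Consider the perturbations $\rho+t\dot\rho$, $W+t\dot W$, $r_-+t\dot r_-$ for small $t>0$. Here $\dot\rho$ is radial with $1\le\rho+\dot\rho\le m$, and $\dot W$ is a finite signed measure with compact support in $I$ and $W+\dot W\ge0$. The number $\dot r_-$ is arbitrary if $W=0$ and $r_->0$, and zero otherwise.

Let $\mu(t),\mu_0(t),\mu_1(t)$ continue the simple eigenvalues $1$, $1+\gamma_0$, $1+\gamma_1$. For each of them, with normalized eigenfunction $\phi$ and eigenvalue $\lambda$, the derivative at $t=0$ is
$$\int\phi^2\,d\dot W-\lambda\int\dot\rho\,\phi^2\,r\,dr+\dot r_-\,r_-\,\phi'(r_-)^2 ,$$
cf. [10], Chapter VII. The last term occurs only when the unperturbed problem is a regular Sturm–Liouville problem.

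Call $j\in S$ *active* if $\gamma_j=\gamma$. No perturbation has $\dot\mu<0$ and $\dot\mu_j>0$ for all active $j$. Indeed, suppose that one does, and let $v_t$ be the perturbed ground state. Its zero extension satisfies $-\Delta v_t\le\mu(t)\rho_tv_t\le\rho_tv_t$, so $(\rho_t,v_t)\in\mathcal K_L$. The proof of Lemma 2.6 gives $\gamma_j(\rho_t,v_t)=\mu_j(t)-\mu(t)$. For small $t$ this exceeds $\gamma$ for all $j\in S$, which is impossible.

The perturbations form a convex set. By separation there are $\kappa\ge0$ and $\kappa_j\ge0$, not all zero and with $\kappa_j=0$ unless $j$ is active, such that $\sum\kappa_j\dot\mu_j\le\kappa\dot\mu$ for all perturbations. Normalize $v$, and let $V=(\sqrt{\kappa_1}\,\phi_1,\sqrt{\kappa_0}\,\phi_0)$ with the normalized eigenfunctions $\phi_j$. Then
$$\int(|V|^2-\kappa v^2)\,d\dot W-\int\dot\rho\,(\Lambda|V|^2-\kappa v^2)\,r\,dr+\dot r_-r_-\big(|V'|^2-\kappa v'^2\big)(r_-)\le0 .$$
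Dirac masses for $\dot W$ give $|V|^2\le\kappa v^2$. Thus $\kappa>0$, and we may take $\kappa=1$ and $G=V/v$. The remaining claims follow by taking for $\dot W$ restrictions of $-W$ to compact sets, and by varying $\dot\rho$ and $\dot r_-$. In the last case $G(r_-)=V'(r_-)/v'(r_-)$ and $vG'=V'-v'G$. $\square$

### 2.6 Absence of contact points

We call $r_1$ a *contact point* if $|G(r_1)|=1$ and either $r_1\in I$, or $r_1=r_-$ in the situation of Lemma 2.7(3). If there is no contact point, the pair is regular. In this subsection we write $g_i=g(r_i)$ and $\zeta_i=\zeta(r_i)$.

**Lemma 2.8.** *At a contact point, $g_1^2\le\gamma r_1^2$ and $\zeta_1>0$.*

*Proof.* The function $rv^2G\cdot G'$ vanishes at $r_1$, and by (12)
$$(rv^2G\cdot G')'=rv^2\Big(|G'|^2+\frac{g^2}{r^2}-\gamma\rho|G|^2\Big).$$
Near $r_1$ we have $\rho=1$. So $g_1^2>\gamma r_1^2$ would give $|G|>1$ to the right of $r_1$. This proves the first claim.

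If $g\not\equiv0$, the eigenvalue $\Lambda$ is the lowest one of $q_1$. Testing with $v\,(g_1-g)1_{(r_1,R)}\in\mathcal H_1$ gives
$$0\le\int_{r_1}^Rv^2\Big(g'^2+\Big(\frac1{r^2}-\gamma\rho\Big)(g_1-g)^2\Big)r\,dr=(rv^2gg')(r_1)+g_1^2\int_{r_1}^R\Big(\frac1{r^2}-\gamma\rho\Big)v^2r\,dr .$$
The integration by parts leaves no term at $R$, by (12) and $|g|\le1$. For $g\equiv0$ the inequality is trivial.

Suppose that $\zeta_1\le0$. Then $\zeta\le\zeta_1$ on $(r_1,R)$, and (12) gives
$$(rv^2\zeta\zeta')(r_1)\ge\gamma\zeta_1^2\int_{r_1}^R\rho v^2r\,dr .$$
Adding the two inequalities and using $g_1^2+\zeta_1^2=1$, we find
$$0=(rv^2G\cdot G')(r_1)\ge\int_{r_1}^R\Big(\gamma\rho-\frac{g_1^2}{r^2}\Big)v^2r\,dr>0,$$
a contradiction. $\square$

**Lemma 2.9.** *If $S=\{1\}$, or if $\gamma\ge2.05$, there is no contact point.*

*Proof.* For $S=\{1\}$ we have $\zeta\equiv0$, and Lemma 2.8 applies. Let $\gamma\ge2.05$ and suppose that $r_1$ is a contact point.

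*Step 1: there is a first point $r_2\in(r_1,R)$ with $\Lambda|G(r_2)|^2=1$.* Otherwise $\Lambda|G|^2>1$ and $\rho=1$ on $(r_1,R)$. With $V=vG$, consider
$$\begin{aligned}P&=r^2(|V'|^2-v'^2)-v^2g^2+r^2(\Lambda|V|^2-v^2)\\&=r^2\big(v^2|G'|^2+2vv'\,G\cdot G'-(1-|G|^2)v'^2\big)-v^2g^2+r^2v^2(\Lambda|G|^2-1).\end{aligned}$$
In the second expression, $W$ enters $dP$ only through $dv'$. Its coefficients contain a factor $G\cdot G'$ or $1-|G|^2$, and both vanish on the support of $W$. Differentiating the first expression with the eigenvalue equations therefore gives
$$dP=2rv^2(\Lambda|G|^2-1)\,dr>0\quad\text{on }(r_1,R).$$
By Lemma 2.8, $P(r_1)=v^2(r^2|G'|^2-g^2+\gamma r^2)|_{r_1}\ge0$. Hence $P$ has a positive limit, possibly infinite, at $R$.

On the other hand, let $t_k$ maximize $v$ on $[R-1/k,R]$. Then (12) and $|G|\le1$ give $v|G'|\to0$ along $t_k$. Also $v\to0$ and $v'$ is bounded near $R$. So $\limsup P(t_k)\le0$, a contradiction.

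*Step 2: $\rho=1$ on $(r_-,r_2)$, and $\zeta$ has dropped substantially at $r_2$.* We first show that $g'\ge0$ on $(r_1,r_2)$. Where $\gamma r^2\ge1$, this follows from (12). Where $\gamma r^2<1$, the flux $rv^2g'$ is nondecreasing because $\rho=1$. It starts from a nonnegative value: $gg'=-\zeta\zeta'\ge0$ at an interior contact point, and the flux vanishes at $r_1$ if $r_1=r_-$.

Thus $g_1^2\le g_2^2\le1/\Lambda$ and $\zeta_1^2\ge1-1/\Lambda>1/\Lambda$. Since $\zeta$ decreases, $\Lambda|G|^2>1$ on all of $(r_-,r_2)$, and $\rho=1$ there. Moreover $\zeta_2^2\le1/\Lambda-g_1^2\le\zeta_1^2/\Lambda$. With $\zeta_0=\sup\zeta$ we get

$$1-\zeta_2/\zeta_0\ \ge\ 1-3.05^{-1/2}>0.427 .\tag{13}$$

*Step 3: $\gamma r_2^2\ge3/2$.* Suppose not. Then $r_2^2<3/4$. On $B_{r_2}$ we have $-\Delta v\le v$, so $v/J_0$ is nondecreasing. By (12),
$$-\frac{\zeta'(r)}{\zeta_0}\le\frac{\gamma}{rJ_0(r)^2}\int_0^rJ_0^2\,t\,dt=\frac{\gamma r}2\Big(1+\frac{J_1(r)^2}{J_0(r)^2}\Big).$$
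For $r^2<3/4$,
$$\frac{J_1(r)}{J_0(r)}=\sum_k\frac{2r}{j_{0,k}^2-r^2}\le\frac{r/2}{1-r^2/j_{0,1}^2}\le0.6\,r .$$
Integration gives
$$1-\zeta_2/\zeta_0\le\tfrac14\gamma r_2^2\,(1+0.18\,r_2^2)\le\tfrac38\cdot1.135<0.426,$$
which contradicts (13).

*Step 4.* Normalize $\int v^2dx=1$ and put $y=\int\rho v^2dx\ge1$. By Step 2, $(\rho-1)v^2$ vanishes for $r<r_2$. Hence (10) and Step 3 give
$$2\ge\gamma\int\rho r^2v^2dx\ge\frac\gamma y+\frac32(y-1)\ge\sqrt{6\gamma}-\frac32 .$$
So $\gamma\le49/24<2.05$, a contradiction. $\square$

### 2.7 The optimal membranes

**Theorem 2.10.** *For every $m>1$ the supremum $M(m)$ is attained. If $(\Omega,\rho)$ attains it, then $\Omega$ is a disc from which at most a set of capacity zero has been removed, $\rho$ is a.e. radial about its centre, and $\lambda_2=\lambda_3$.*

*Proof.* Let $S=\{1\}$. By Lemmas 2.5 and 2.9, the restriction of a solution of (9) to any component is regular. So every component starts at $r=0$, there is only one, and the solution is regular.

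Now let $S=\{0,1\}$. If $m\ge m_1$, then $\gamma>2.05$ by Lemma 2.1(ii), and every solution is regular by Lemma 2.9. If $m\le m_1$, the solutions for $S=\{1\}$ satisfy $\gamma_0>\gamma_1$ by Lemma 2.1(i). The two problems then have the same value and the same solutions, so again every solution is regular.

Regular pairs have $R\le j_{0,1}$, so $\gamma$ does not depend on $L$. By Lemmas 2.3 and 2.4, $M(m)=1+\gamma$, and this value is attained.

Let $(\Omega,\rho)$ be optimal, with $\lambda_1=1$. For the centre of Lemma 2.4, the averaged pair solves (9) and is therefore regular. By (7), $u_\theta=0$, so $u=v$. Since $u>0$ in $\Omega$ and $u=0$ quasi-everywhere outside $\Omega$, we have $\Omega\subset B_R$, and $B_R\setminus\Omega$ has capacity zero. The density $\rho=-\Delta v/v$ is radial.

It remains to show that $\gamma_1\le\gamma_0$. Suppose not. Then $g\equiv0$ in Lemma 2.7. Also $\zeta\not\equiv0$, because otherwise the disc is homogeneous and $\gamma_1<\gamma_0$. Hence $\rho$ is a step function, equal to $m$ exactly where $\Lambda\zeta^2<1$.

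Put $Z=v\zeta$. The density can jump up only where $Z>0$ and down only where $Z<0$, so $Z\,d\rho\ge0$. Let $r_3<R$ be the first positive zero of $Z'$, so that $Z'<0$ on $(0,r_3)$. Differentiating $-\Delta Z=\Lambda\rho Z$ and testing with $Z'$ gives
$$\int_0^{r_3}\Big(Z''^2+\frac{Z'^2}{r^2}-\Lambda\rho Z'^2\Big)r\,dr=\Lambda\int_0^{r_3}ZZ'\,r\,d\rho\le0 .$$
Thus $1+\gamma_1\le\Lambda=1+\gamma_0$, a contradiction. $\square$

**Theorem 2.11.** *For $1<m\le100/49$ the optimal membrane is unique up to translations, dilations and sets of capacity zero. Its density is $m$ for $r<r_0$ and $1$ for $r_0<r<R$, where $0<r_0<R$.*

*Proof.* By the preceding proof we may use $S=\{1\}$, so $G=(g,0)$ and $g(0)=0$. A homogeneous disc is not optimal. Indeed, the radial profile for $\lambda^{(1)}$ vanishes at the centre, so adding mass there increases $\lambda^{(1)}/\lambda_1$ to first order. In particular $g\not\equiv0$.

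The flux $\Phi=rv^2g'$ vanishes at $0$ and $R$, and $\Phi'$ has the sign of $r^{-2}-\gamma\rho$. Suppose that $\Phi<0$ on a maximal interval. There $g$ decreases, so $\rho$ is nondecreasing and $r^{-2}-\gamma\rho$ decreases. Then $\Phi$ first increases and then decreases between two zeros, which is absurd. So $g$ is nondecreasing, and $\{\Lambda g^2<1\}=(0,r_0)$ with $0<r_0<R$.

Suppose that $\Lambda g^2=1$ on an interval starting at $r_0$. There $\gamma\rho r^2=1$, so $\gamma r_0^2\le1$, and
$$0=\Phi(r_0)=\int_0^{r_0}(1-\gamma mr^2)\frac{v^2g}{r}\,dr .$$
The function $v^2g/r$ is a multiple of $J_0(\sqrt m\,r)J_1(\sqrt{\Lambda m}\,r)/r$, so it is positive and decreasing on $(0,r_0)$. The other factor decreases and has mean at least $1-m/3>0$. By Chebyshev's inequality the integral is positive, a contradiction. Hence $\rho=1$ on $(r_0,R)$.

Finally, let $(\rho_1,v_1)$ and $(\rho_2,v_2)$ be two solutions. Put $v^2=v_1^2+v_2^2$ and $\rho v^2=\rho_1v_1^2+\rho_2v_2^2$. The proof of Lemma 2.3, with a sum in place of the mean, gives $(\rho,v)\in\mathcal K_L$ and
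$$v(\Delta v+\rho v)=v_1'^2+v_2'^2-v'^2 .$$
Adding the inequalities (6) shows that $(\rho,v)$ is a solution, hence regular. So the right-hand side vanishes, and $(v_1,v_2)/v$ is constant. Thus $v_1$ and $v_2$ are proportional, and $\rho_1=\rho_2$. $\square$

### 2.8 Large contrast

**Theorem 2.12.** *As $m\to\infty$, $M(m)=2\log m+O(\log\log m)$.*

*Proof.* Let $(B_R,\rho)$ be optimal with $\lambda_1=1$, so that $j_{0,1}^2/m\le R^2\le j_{0,1}^2$. Normalize the decreasing ground state by $\int\rho v^2dx=\int|\nabla v|^2dx=1$.

Following Hersch [8], we use the map
$$F=\frac{(2\delta x,\ r^2-\delta^2)}{r^2+\delta^2},\qquad |F|=1,\qquad\int_{\mathbb R^2}|\nabla F|^2dx=8\pi .$$
For a suitable $\delta>0$ we have $\int\rho v^2F\,dx=0$, and (4) gives $M(m)-1\le8\pi v(0)^2$. For $t<R$, the equation and the Cauchy–Schwarz inequality give
$$v(0)-v(t)\le\tfrac14mt^2v(0),\qquad 2\pi v(t)^2\le\log(R/t).$$
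The choice $t^2=1/(m\log m)$ yields $M(m)\le2\log m+2\log\log m+O(1)$.

For the lower bound take $R^2=m/\log m$ and $\rho=1+(m-1)(1+r^2)^{-2}$. The trial function $\log(R/\max\{r,1\})$ gives
$$\lambda_1\le\frac{2+O(1/\log m)}{m\log R}.$$
If $\phi\in H^1_0(B_R)$ and $\int\phi\,(1+r^2)^{-2}dx=0$, the Poincaré inequalities on the round sphere and on $B_R$ give
$$\int\rho\phi^2dx\le\Big(\frac m8+\frac{R^2}{j_{0,1}^2}\Big)\int|\nabla\phi|^2dx .$$
So $\lambda_2\ge(8-O(1/\log m))/m$, and $M(m)\ge4\log R-O(1)=2\log m-2\log\log m-O(1)$. $\square$

## 3 The transmission problem

Let $\rho=1$ and $d=1+\varepsilon$, with $\varepsilon>0$ small. We write $B=B_1$, $s=1-r$, $\alpha=j_{0,1}$ and $\beta=j_{1,1}$. The letters $c$ and $C$ denote positive constants independent of $\varepsilon$, $\Omega$ and $a$. Integrals are taken with respect to area unless stated otherwise.

### 3.1 The coated disc

Let $u_0$ and $w_0$ be the multiples of $J_0(\alpha r)$ and $J_1(\beta r)$ with $u_0'(1)=w_0'(1)=-1$.

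**Lemma 3.1.** *On $[0,1)$ we have $w_0<u_0$. The function $\Sigma_0=w_0^2/r^2+w_0'^2-u_0'^2$ has exactly one zero $b_0$ in $[0,1)$, and $\Sigma_0'(b_0)<0$.*

*Proof.* For $g=w_0/u_0$, the flux $ru_0^2g'$ vanishes at both ends, and its derivative has the sign of $r^{-2}-(\beta^2-\alpha^2)$. So $g$ increases strictly to $g(1)=1$.

Let $r_1$ be the maximum point of $w_0$, so that $\beta r_1=1.84\ldots$. On $(0,r_1]$,
$$\Big(\frac{w_0^2}{r^2}+w_0'^2\Big)'=-2\beta^2w_0w_0'-\frac2r\Big(w_0'-\frac{w_0}r\Big)^2\le0 .$$
There also $(u_0'^2)'>0$, because $u_0'$ is a multiple of $J_1(\alpha r)$ and $\alpha<\beta$. Hence $\Sigma_0'<0$ on $(0,r_1]$.

On $[r_1,1]$ put
$$\tau_0=\frac{w_0'}{u_0'},\qquad \xi=\frac{(rw_0')'}{(ru_0')'}=\frac{(\beta^2-r^{-2})\,g}{\alpha^2}.$$
The function $\xi$ is positive and increasing. Since $rw_0'$ vanishes at $r_1$, while $ru_0'$ is negative and decreasing, we have $0\le\tau_0<\xi$. Therefore $\tau_0'=(\xi-\tau_0)(ru_0')'/(ru_0')>0$ on $[r_1,1)$. Now
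$$(r^2\Sigma_0)'=2r^2u_0|u_0'|\,\big[(\beta^2-2r^{-2})\,g\,\tau_0-\alpha^2\big].$$
The bracket increases strictly from $-\alpha^2$ to $\beta^2-\alpha^2-2>0$. So on $[r_1,1]$ the function $r^2\Sigma_0$ first has a negative derivative and then increases strictly to the value $0$.

Thus $\Sigma_0'<0$ at every zero in $(0,1)$. Since $\Sigma_0(0)>0$ and $\Sigma_0<0$ near $1$, there is exactly one. $\square$

For $b\in(0,1)$ let $a_*=d$ for $r<b$ and $a_*=1$ for $b<r<1$. Let $u_*(r)$ be the ground state of $(B,a_*)$, with eigenvalue $\Lambda_1$. For small $\varepsilon$ the second eigenvalue $\Lambda_2$ is double, with eigenfunctions $w_*(r)\cos\theta$ and $w_*(r)\sin\theta$. Normalize $u_*'(1)=w_*'(1)=-1$ and set
$$\Sigma=d\,\frac{w_*^2}{r^2}+a_*^2(w_*'^2-u_*'^2),\qquad \tau=\frac{w_*'(b)}{u_*'(b)} .$$
The fluxes $a_*u_*'$ and $a_*w_*'$ are Lipschitz. Hence $\Sigma$ is continuous and $\tau$ is well defined.

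**Lemma 3.2.** *For small $\varepsilon$ there is $b=b(d)$, tending to $b_0$ as $\varepsilon\to0$, such that $\Lambda_2-\Lambda_1\ge d+1$ and, on $B$,*

$$\operatorname{sgn}(b-r)\,\Sigma\ge c|r-b|s^2,\qquad \tau^2\le1-c,\qquad |w_*'-\tau u_*'|\le C|r-b|,\tag{14}$$

$$cs\le u_*\le Cs,\quad u_*^2-w_*^2\ge cs^4,\quad|(u_*^2-w_*^2)'|\le Cs^3,\quad|u_*'^2-w_*'^2|+\frac{w_*^2}{r^2}\le Cs^2 .\tag{15}$$

*Proof.* On $[0,b]$ and on $[b,1]$, the functions $u_*$ and $w_*$ are combinations of Bessel functions. As $\varepsilon\to0$ they converge on each piece to $u_0$ and $w_0$ with all derivatives, uniformly for $b$ near $b_0$. Also $\Lambda_2-\Lambda_1\to\beta^2-\alpha^2>8$.

Hence $\Sigma\to\Sigma_0$ in the Lipschitz norm. By Lemma 3.1 and the intermediate value theorem we can choose $b\to b_0$ with $\Sigma(b)=0$. This equation gives $\tau^2\le1-c$. The last estimate in (14) holds because the fluxes are Lipschitz.

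Near $r=1$ the differential equations give $u_*=s+O(s^2)$ and
$$u_*-w_*=\tfrac16(\Lambda_2-\Lambda_1-1)s^3+O(s^4),\qquad \Sigma=-(\Lambda_2-\Lambda_1-1-d)s^2+O(s^3),$$
with uniform remainders that may be differentiated. This proves the remaining estimates near $r=1$. Elsewhere they follow from Lemma 3.1 and the convergence. $\square$

We fix this $b$ from now on.

### 3.2 The corrector

Let $a\colon B\to[1,d]$ be measurable and put $e=a-a_*$. Then $|e|\le\varepsilon$, $e\le0$ for $r<b$, and $e\ge0$ for $r>b$. Let $\delta=\frac12\min\{b_0,1-b_0\}$ and $U=\{|r-b|<\delta\}$. Define $\omega\in H^1_0(U)$ and the flux $\sigma$ on $U$ by

$$\sigma=a\nabla\omega+e\nabla u_*,\qquad\int_U\sigma\cdot\nabla\phi=0\quad\forall\phi\in H^1_0(U).\tag{16}$$

The energy estimate and [7], Theorem 8.16, give $\|\nabla\omega\|_{L^2}+\|\omega\|_{L^\infty}\le C\varepsilon$. Pointwise, $|\nabla\omega|\le|\sigma|+C|e|$. We measure the distance from $a$ to $a_*$ by
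$$Y^2=\int_B|e|\,|r-b|\,s^2+\int_U|\sigma|^2\ \le\ C\varepsilon .$$

**Lemma 3.3.** *For all $\phi\in H^1(U)$,*

$$\|e\,(r-b)\,s\|_{L^2(B)}+\|\omega\|_{L^2(U)}\le C\sqrt\varepsilon\,Y,\qquad\int_U|e\omega|\le C\sqrt\varepsilon\,Y^2,\tag{17}$$

$$\int_U|e\phi|+\Big|\int_U\sigma\cdot\nabla\phi\Big|\le C\sqrt\varepsilon\,Y\|\phi\|_{H^1(U)} .\tag{18}$$

*Proof.* The bound for $e(r-b)s$ follows from $|e|\le\varepsilon$.

Put $H(\theta)=\int_{b-\delta}^{b+\delta}|e|\,dr$. Since $|e|\le\varepsilon$, we have $H^2\le4\varepsilon\int_{b-\delta}^{b+\delta}|e||r-b|\,dr$, so $\|H\|_{L^2(S^1)}\le C\sqrt\varepsilon\,Y$. Therefore
$$\int_U|e\phi|\le C\sqrt\varepsilon\,Y\,\big\|\sup\nolimits_r|\phi|\big\|_{L^2(S^1)} .$$
The last norm is at most $C\|\phi\|_{H^1(U)}$. For $\phi=\omega$ it is at most $CY$, because $\sup_r|\omega|\le\int|\sigma|\,dr+CH$. This proves the bounds for $\int|e\phi|$ and $\int|e\omega|$.

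Next let $\psi\in H^1_0(U)\cap H^2(U)$ solve $-\Delta\psi=\omega$. By (16) and the bound just proved, applied to the derivatives of $\psi$,
$$\int_U\omega^2=\int_U\Big(\frac1a-1\Big)\sigma\cdot\nabla\psi-\int_U\frac ea\,\nabla u_*\cdot\nabla\psi\le C\sqrt\varepsilon\,Y\|\psi\|_{H^2}\le C\sqrt\varepsilon\,Y\|\omega\|_{L^2}.$$
This completes (17).

Finally let $\chi$ be a smooth radial cut-off with $\chi=0$ for $|r-b|<\delta/3$ and $\chi=1$ for $|r-b|>2\delta/3$. Testing (16) with $\chi^2\omega$ and using (17) gives
$$\|\chi\sigma\|_{L^2}\le C\big(\|\omega\|_{L^2}+\|\chi e\|_{L^2(U)}\big)\le C\sqrt\varepsilon\,Y .$$
Since $(1-\chi^2)\phi\in H^1_0(U)$, we have $\int\sigma\cdot\nabla\phi=\int\sigma\cdot\nabla(\chi^2\phi)$, and (18) follows. $\square$

We correct both profiles with the same function:
$$\tilde u=u_*+\omega,\qquad\tilde w=w_*+\tau\omega .$$
For small $\varepsilon$ we still have $cs\le\tilde u\le Cs$, $0\le\tilde w<\tilde u$ and $\tilde u^2-\tilde w^2\ge cs^4$ in $B$. Define the residual
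$$\mathcal R(h)=\int_B\Big[a\nabla\tilde w\cdot\nabla(h\tilde w)+\Big(\frac a{r^2}-\Lambda_2\Big)h\tilde w^2-a\nabla\tilde u\cdot\nabla(h\tilde u)+\Lambda_1h\tilde u^2\Big].$$
By (15), the integrand is bounded by $C(s^2|h|+s^3|\nabla h|)$ outside $U$. We admit all locally bounded $h\in H^1_{\rm loc}(B)$ for which this bound is integrable.

**Lemma 3.4.** *For small $\varepsilon$, $\mathcal R(1)\le-cY^2$.*

*Proof.* Put $X=\int_Ua|\nabla\omega|^2$. From $\int\sigma\cdot\nabla\omega=0$ we get
$$X=-\int_Ue\,\nabla u_*\cdot\nabla\omega=\int_U\frac{e^2u_*'^2}a-\int_U\frac{|\sigma|^2}a .$$
Expanding the squares and using the equations for $u_*$ and $w_*$, we obtain
$$\begin{aligned}\mathcal R(1)={}&\int_Be\Big(\frac{w_*^2}{r^2}+w_*'^2-u_*'^2\Big)+(1-\tau^2)X\\&+2\tau\int_Ue\Big((w_*'-\tau u_*')\,\omega_r+\frac{w_*\omega}{r^2}\Big)+\int_U\Big(\Lambda_1+\tau^2\Big(\frac a{r^2}-\Lambda_2\Big)\Big)\omega^2 .\end{aligned}$$
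The second line is $O(\sqrt\varepsilon\,Y^2)$ by (14), (17) and $|\nabla\omega|\le|\sigma|+C|e|$. By (14) in $U$ and (15) outside $U$,
$$(1-\tau^2)\int_U\frac{e^2u_*'^2}a=\int_B\frac{e^2(u_*'^2-w_*'^2)}a+O(\varepsilon Y^2).$$
Since $1-e/a=a_*/a$, it follows that
$$\mathcal R(1)=\int_B\frac e{aa_*}\Big(\Sigma+(aa_*-d)\frac{w_*^2}{r^2}\Big)-(1-\tau^2)\int_U\frac{|\sigma|^2}a+O(\sqrt\varepsilon\,Y^2).$$
For $r<b$ we have $e\le0\le aa_*-d$, and for $r>b$ we have $aa_*-d\le0\le e$. So $e(aa_*-d)\le0$ everywhere. By (14), $e\Sigma\le-c|e||r-b|s^2$ and $1-\tau^2\ge c$. The claim follows. $\square$

**Lemma 3.5.** *For every admissible $h$,*
$$|\mathcal R(h)|\le C\sqrt\varepsilon\,Y\big(\|h\|_{H^1(U)}+Y\|h\|_{L^\infty(U)}\big)+C\int_{B\setminus U}|e|\,(s^2|h|+s^3|\nabla h|).$$

*Proof.* A linear cut-off near $\partial B$ reduces the claim to compactly supported $h$. Put $\phi=h\tilde u$ and $\psi=h\tilde w$. Subtract the equations for $u_*$ and $w_*$, tested with $\phi$ and $\psi$:
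$$\begin{aligned}\mathcal R(h)={}&\int_U\Big[\sigma\cdot\nabla(\tau\psi-\phi)+e(w_*'-\tau u_*')\psi_r+\frac{ew_*\psi}{r^2}+\omega\Big(\tau\Big(\frac a{r^2}-\Lambda_2\Big)\psi+\Lambda_1\phi\Big)\Big]\\&+\int_{B\setminus U}e\Big[h\Big(\frac{w_*^2}{r^2}+w_*'^2-u_*'^2\Big)-\frac12(u_*^2-w_*^2)'\,h_r\Big].\end{aligned}$$
The second integral is estimated by (15). By (14) and Lemma 3.3, the first is at most $C\sqrt\varepsilon\,Y(\|\phi\|_{H^1(U)}+\|\psi\|_{H^1(U)})$ in absolute value. Since $|\nabla\omega|\le|\sigma|+C$, both norms are bounded by $C(\|h\|_{H^1(U)}+Y\|h\|_{L^\infty(U)})$. $\square$

### 3.3 Optimality and stability of the coated disc

**Theorem 3.6.** *There are $d_0>1$ and $c>0$ such that the following holds for $1<d\le d_0$. For every bounded domain $\Omega\subset\mathbb R^2$ and every measurable $a\colon\Omega\to[1,d]$, the Dirichlet eigenvalues of $-\operatorname{div}(a\nabla\,\cdot\,)$ satisfy*
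$$\frac{\lambda_2}{\lambda_1}\le\frac{\Lambda_2}{\Lambda_1},$$
*where $\Lambda_1$ and $\Lambda_2$ belong to the coated disc $(B,a_*)$ of Lemma 3.2. Equality holds if and only if, after a translation and a dilation, $\Omega=B$ up to a set of capacity zero and $a=a_*$ a.e.*

*More precisely, let $\lambda_1=\Lambda_1$ and let $u>0$ be the $L^2$-normalized ground state. Then, after a translation,*

$$\Lambda_2-\lambda_2\ \ge\ c\Big(\min_{k\ge0}\|u-ku_*\|_{L^2(\mathbb R^2)}^2+\int_{B\cap\Omega}|a-a_*|\,|r-b|\,(1-r)^2\Big).\tag{19}$$

*Proof.* Dilate so that $\lambda_1=\Lambda_1$, and extend $a$ by $1$. The ground state satisfies $\|u\|_{L^\infty}\le C$ independently of $\Omega$, cf. [6], Chapter 2.

*Step 1: choice of the centre.* For $z\in\mathbb R^2$, construct $\tilde u$ and $\tilde w$ from the coefficient $a(z+\cdot)$. Let $g_z=\tilde w/\tilde u$ in $B$ and $g_z=1$ outside, so that $0\le g_z\le1$. The coefficient depends continuously on $z$ in measure, so $\omega$ depends continuously on $z$ in $H^1_0(U)$. Hence the field
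$$z\mapsto\int u(z+x)^2\,g_z(x)\,\frac x{|x|}\,dx$$
is continuous. It points inward on large circles, so it has a zero. We move this zero to the origin and write $g=g_0$.

Both components of $ug\,x/r$ lie in $H^1_0(\Omega)$ and are orthogonal to $u$. Since $\int a|\nabla u|^2=\Lambda_1\int u^2$, we obtain

$$(\lambda_2-\Lambda_2)\int u^2g^2\le\mathcal J:=\int\Big[a|\nabla(ug)|^2+\Big(\frac a{r^2}-\Lambda_2\Big)u^2g^2-a|\nabla u|^2+\Lambda_1u^2\Big].\tag{20}$$

*Step 2: the energy identity.* In $B$ put $f=u/\tilde u$, so that $ug=f\tilde w$. The function $f^2$ is admissible for $\mathcal R$. Applying the pointwise identity $|\nabla(f\phi)|^2=\phi^2|\nabla f|^2+\nabla\phi\cdot\nabla(f^2\phi)$ to $\tilde u$ and $\tilde w$ gives
$$\mathcal J=-\int_Ba(\tilde u^2-\tilde w^2)|\nabla f|^2-\int_{\mathbb R^2\setminus B}\Big(\Lambda_2-\Lambda_1-\frac a{r^2}\Big)u^2+\mathcal R(f^2).$$
For $d=1$ the residual vanishes, and this is the identity of [19], Proposition 3.2. In general, Lemma 3.2 yields

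$$\mathcal J\le-cE^2+\mathcal R(f^2),\qquad E^2=\int_Bs^4|\nabla f|^2+\int_{\mathbb R^2\setminus B}u^2<\infty .\tag{21}$$

*Step 3: the residual.* Let $k$ be the mean of $f$ over $U$. Then $0\le k\le C$, and $f\le C$ on $U$. Hardy's inequality $\int s^2\phi^2\,ds\le\frac49\int s^4\phi_s^2\,ds$ holds on each ray for functions vanishing when $s\ge1/2$. Combining it with a cut-off and with the Poincaré inequality on a smaller disc gives

$$\|f-k\|_{H^1(U)}+\|s(f-k)\|_{L^2(B)}\le CE .\tag{22}$$

Apply Lemma 3.5 to $h=f^2-k^2$. On $U$ we have $\|h\|_{L^\infty}\le C$ and $\|h\|_{H^1}\le CE$. Outside $U$ write $h=2k(f-k)+(f-k)^2$. By (17), $\|es\|_{L^2(B\setminus U)}\le C\sqrt\varepsilon\,Y$. With (22) and $|e|\le\varepsilon$ this gives
$$\int_{B\setminus U}|e|\,(s^2|h|+s^3|\nabla h|)\le C\big(\sqrt\varepsilon\,YE+\varepsilon E^2\big).$$
Together with Lemma 3.4 we get

$$\mathcal R(f^2)=k^2\mathcal R(1)+\mathcal R(h)\le-ck^2Y^2+C\sqrt\varepsilon\,(E^2+Y^2).\tag{23}$$

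*Step 4: conclusion.* By (22), $1=\int u^2\le C(k^2+E^2)$. Since $Y^2\le C\varepsilon$, this implies $Y^2\le Ck^2Y^2+C\varepsilon E^2$. Hence (21) and (23) give, for small $\varepsilon$,
$$\mathcal J\le-c(E^2+Y^2).$$
As $0<\int u^2g^2\le1$, it follows from (20) that $\Lambda_2-\lambda_2\ge c(E^2+Y^2)$. By (17) and (22), $\|u-ku_*\|_{L^2}\le C(E+Y)$. This proves (19).

If $\lambda_2=\Lambda_2$, then $u=ku_*$ and $a=a_*$ a.e. in $B$. Since $u>0$ in $\Omega$ and $u=0$ quasi-everywhere outside $\Omega$, we have $\Omega\subset B$, and $B\setminus\Omega$ has capacity zero. The converse is clear. $\square$

*Remark 3.7.* The theorem shows that the radius $b(d)$ in Lemma 3.2 is unique. Numerically, its limit as $d\to1$ is $b_0\approx0.435$. For all the optimal designs in Theorems 2.10 and 3.6 the second eigenvalue is multiple. So the simplicity assumption under which the optimality conditions of [12] are derived cannot be made for these problems.
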